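# Minimax rates and asymptotic normality for partially functional linear models with unknown, possibly irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the partially functional linear model, Du, Xu, and Cao (2018) obtained the Hall–Horowitz rate for the slope function and a root-$n$ normal limit for the scalar coefficients. We construct estimators that are tuned by the smoothness indices but not by the error law. They attain these rates for every error density, and are polynomially faster when the density has a jump or another power singularity of Hellinger order below two. For such densities, and for those with finite Fisher information, we determine the minimax rates of both components without logarithmic factors. In the singular case the rates saturate: beyond an explicit smoothness level they are limited by the unknown eigenfunctions, and curves without responses improve them. The studentized estimator of the scalar coefficients remains asymptotically normal. We assume errors independent of the covariates, polynomial eigenvalue decay, a linear regression of the scalar covariates on the curve, and a moment equivalence of order above four for the covariates.

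*AMS subject classifications:* 62G05, 62G20, 62C20

*Keywords:* Partially functional linear model; Composite quantile score; Irregular error density; Minimax rate; Oracle property

## 1. Introduction

Many studies record a curve and a few scalar measurements for each subject, and the partially functional linear model relates a response to both. Suppose that the covariance eigenvalues of the curve decay like $j^{-a}$ and the coefficients of the slope like $j^{-b}$. Hall and Horowitz (2007) found the minimax rate $n^{-(2b-1)/(a+2b)}$ for the squared error of the slope, and Shin (2009) added scalar covariates. Later work treats sharp constants (Meister, 2011), adaptation (Comte & Johannes, 2012), quantile regression (Kato, 2012; Lu, Du, & Sun, 2014), many scalar covariates (Kong, Xue, Yao, & Zhang, 2016; Lv, He, & Wang, 2021) and discretely observed curves (Yan & Yao, 2026).

Du, Xu, and Cao (2018) applied the composite quantile regression of Zou and Yuan (2008) to this model. Their Theorem 1 gives the Hall–Horowitz rate for the slope and the limit $\sqrt n(\hat\theta-\theta)\to N(0,\varpi\Sigma^{-1})$ for the scalar coefficients. Here $\varpi$ depends on the error law and the quantile levels. Cao and Sun (2021) added data-driven weights. To our knowledge, this literature does not exploit singularities of the error density.

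Such singularities accelerate estimation in parametric models (Ibragimov & Has'minskii, 1981) and in nonparametric regression (Hall & Van Keilegom, 2009; Baraud, Birgé, & Sart, 2017). Compton and Valiant (2025) and Compton and Schramm (2026) study adaptation to unknown noise in finite dimensions. The closest semiparametric result is that of Reiß and Selk (2017). They obtained the rate $n^{-(s+1/2)/(s+1)}$ for linear functionals of an $s$-Hölder boundary curve, with a normal limit in the Lipschitz case. Functional regression has a further difficulty: smoothness is defined through an eigenbasis that must itself be estimated.

In this paper we improve both parts of the theorem of Du et al. (2018). Put $s=(a+2b-1)/2$, and let the error density have order $\alpha\in(0,2]$ in the sense of Section 2.3. Finite Fisher information gives $\alpha=2$, and a density of bounded variation with a jump has $\alpha=1$. Under Conditions C1–C3 below, the minimax squared errors for the slope and for the scalar coefficients are of order

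$$n^{-(2s_*-a)/(1+\alpha s_*)}\quad\text{and}\quad n^{-(2s_*+1)/(1+\alpha s_*)},\qquad s_*=\min\Big\{s,\frac{2a}{2-\alpha}\Big\}.$$

For $\alpha<2$ both are polynomially smaller than the earlier rates. The saturation at $2a/(2-\alpha)$ does not occur for regular errors, and we determine how it recedes when further curves are available. Our estimators use $a$, $b$ and a sufficiently large constant, but no information on the error law. We need neither eigenvalue gaps nor $b>a/2+1$, although our moment condition on the covariates is stronger than that of Du et al.

Section 2 presents the estimators and theorems. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation, minimax rates and variable selection

### 2.1. Model

We observe $n$ independent copies of $(Z,X,Y)$ satisfying

$$Y=\langle X,\beta\rangle+Z^\top\theta+\varepsilon.\tag{1}$$

Here $X$ is a centered random element of $L_2[0,1]$, and $Z\in\mathbb R^p$ with $p$ fixed. The error is independent of $W=(Z,X)$ and has a fixed unknown law $F$, which absorbs any intercept. We also allow $n'\ge0$ further independent copies of $X$. The usual setting is $n'=0$.

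Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and orthonormal eigenbasis $(\phi_j)$. Write $u=(\theta,\beta)$ and

$$\langle W,u\rangle=Z^\top\theta+\langle X,\beta\rangle,\qquad \|u\|_W^2=E\langle W,u\rangle^2,\qquad\|v\|_K^2=\langle Kv,v\rangle.$$

The Fisher information $I(F)$ is $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise.

### 2.2. Estimation method based on signed composite quantile scores

A weighted composite quantile score is a step function of the residual. We choose its jump points and signed weights from the data, at progressively finer resolutions. Set

$$L=\lceil e^{\sqrt{\log n}}\rceil,\qquad T=\lceil\log^2n\rceil,\qquad r_N(m)=m^{-s}+m^{1/2-a}(N+n')^{-1/2},$$

and let $\mathcal M$ be the set of powers of two in $[L^3,n/L]$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent auxiliary variables with density

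$$k(x)=\frac{2(x-\sin x)}{\pi x^3}.$$

For a bandwidth $h$, an interval $B$ and a variable $e\sim G$ independent of $\zeta$, define

$$\nu_G(B)=P(e+h\zeta\in B),\qquad\dot\nu_G(B)=h\,\frac{d}{dt}P(e+t+h\zeta\in B)\Big|_{t=0}.$$

If $G$ is the empirical law of a block of residuals, put

$$J(h)=\sup_\Pi\sum_{B\in\Pi}\frac{\dot\nu_F(B)^2}{\nu_F(B)},\qquad
\hat J=\max_\Pi\sum_{B\in\Pi}\frac{\dot\nu_G(B)^2}{\nu_G(B)+L/n},\qquad
\chi=\frac h{\hat J}\sum_{B\in\hat\Pi}\frac{\dot\nu_G(B)\,1_B}{\nu_G(B)+L/n}.\tag{2}$$

Here $\Pi$ ranges over partitions of $\mathbb R$ into at most $L$ intervals, and $\hat\Pi$ attains $\hat J$. Thus $J(h)/h^2$ is the location information in the best grouping of $\varepsilon+h\zeta$.

Given $A\ge1$, the *pilot procedure* uses $N\le n$ observations as follows.

1. Form two disjoint sets of curves, each containing $\lfloor N/4\rfloor$ curves from these observations and $\lfloor n'/2\rfloor$ additional curves. Let $\hat P_m$ and $\hat P'_m$ project onto the first $m$ eigenfunctions of their uncentered empirical covariance operators.
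2. Start from $\tilde u=0$ and $h=L$. At each stage $t=T,T-1,\dots,1$, take two unused blocks of size $n_t=\lfloor N/(8t^2)\rfloor$, with residuals $e_i=Y_i-\langle W_i,\tilde u\rangle$. Compute $\hat J$ and $\chi$ from the first block. Let $m$ be the least element of $\mathcal M$ with $A^2r_N(m)\le h$.
3. *Accept* the stage if $m$ exists and $n_t\hat J\ge A^4m$. In that case, regress $\langle W_i,\tilde u\rangle+\chi(e_i+h\zeta_i)$ on $(Z_i,\hat P_mX_i)$ by least squares in the second block. Replace $\tilde u$ by the fitted coefficient and halve $h$. Otherwise change nothing.

Let $(\tilde\theta,\tilde\beta)$ be the final iterate. Let $\hat h,\hat m,\hat J,\chi$ be the quantities used in the last accepted stage. The slope estimator is $\hat\beta=\hat P'_{\hat m}\tilde\beta$.

To estimate $\theta$, take $N\le n/4$ and write $\mathbb P$ for the average over the current block. On $N$ new observations compute, coordinatewise in $Z$,

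$$\hat g=\{\mathbb P(X\otimes X)+N^{-1}\}^{-1}\mathbb P(XZ),\qquad\hat\eta=Z-\langle\hat g,X\rangle.$$

Put $\psi(y)=E_\zeta\chi(y+\hat h\zeta)$. With $e=Y-Z^\top\vartheta-\langle X,\tilde\beta\rangle$, a Newton step from $\vartheta$ is

$$\vartheta^+=\vartheta+\hat D^{-1}\hat S,\qquad\hat S=\mathbb P\{\hat\eta\chi(e+\hat h\zeta)\},\qquad\hat D=\mathbb P\{\hat\eta Z^\top1(|Z|\le L)\psi'(e)\}.\tag{3}$$

Starting from $\tilde\theta$, make $T$ steps on new blocks of size $\lfloor N/T\rfloor$. One last step, on $n_*=n-3N$ new observations, gives $\hat\theta$. In that step also compute

$$\hat\Omega=\mathbb P\{\hat\eta\hat\eta^\top\chi^2(e+\hat h\zeta)\},\qquad\hat C=n_*^{-1}\hat D^{-1}\hat\Omega\hat D^{-\top}.$$

Any undefined estimator is set to zero.

Several ingredients have earlier sources. Estimated and smoothed scores are due to Stone (1975) and Bickel (1982); see also Gupta, Lee, Price, and Valiant (2022). Zhao and Xiao (2014) studied optimal combinations of quantiles. The use of $\hat\eta$ follows Robinson (1988), and its estimation on a separate block follows Newey and Robins (2018).

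Fix $a>1$, $b>1/2$, $q\in(4,8]$ and $C_0\ge1$. We impose the following conditions.

**C1.** $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$ and $|\langle\beta,\phi_j\rangle|\le C_0j^{-b}$ for all $j$, and $|\theta|\le C_0$.

**C2.** $Z=\langle g,X\rangle+\eta$, where $\max_l\|g_l\|\le C_0$, $E(\eta\mid X)=0$, $E(\eta\eta^\top\mid X)\preceq C_0\mathrm{Id}$ and $\Sigma=E\eta\eta^\top\succeq C_0^{-1}\mathrm{Id}$.

**C3.** $E|\langle W,v\rangle|^q\le C_0\|v\|_W^q$ for all $v$.

**Remark 1.** Du et al. (2018) also take $E(Z\mid X)$ to be linear, and the conditional variance bound in C2 holds for bounded $Z$. C1 replaces their gap condition by two-sided eigenvalue bounds. C3 is stronger than their coordinatewise fourth moment condition. It holds for Gaussian covariates, and Cai and Yuan (2012) use its version with $q=4$.

Let $m_n$ be the largest integer $m\le n/L$ such that $nJ(h)\ge m$ for all $h\ge r_n(m)$. Put $\rho_n=r_n(m_n)$. In all results, $u$ and the law of $W$ may vary with $n$ subject to C1–C3, so the conclusions are uniform over this class.

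**Theorem 1.** *Assume C1–C3. For every $F$ there is $c>0$ such that $m_n\ge cn^{1/(a+2b)}$ for large $n$. Hence*

$$m_n^a\rho_n^2=O(n^{-(2b-1)/(a+2b)}),\qquad\rho_n^2/m_n=O(n^{-1}).$$

*There is $A_0=A_0(a,b,p,q,C_0)$ for which the following hold.*

*(i) If $A\ge A_0$ is fixed and $N=n$, then for every $F$,*

$$\|\hat\beta-\beta\|^2=O_p(m_n^a\rho_n^2).$$

*(ii) If $A\ge A_0$ is fixed, $N=\lfloor n/4\rfloor$ and $F$ has a density, then*

$$\hat C^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\mathrm{Id}),\qquad\|\hat C\|=O_p(\rho_n^2/m_n).$$

*(iii) If $A=\log n$ and $N=\lfloor n/\log n\rfloor$, then for every $F$, with $\hat I=\hat J/\hat h^2$,*

$$(n\hat I\Sigma)^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\mathrm{Id}),\qquad\hat I\xrightarrow{p}I(F)\in(0,\infty].$$

*Moreover, $(n\hat I)^{-1}=O_p\{(\log n)^C\rho_n^2/m_n\}$ for a constant $C$.*

**Remark 2.** Let $\chi_0$ be the unweighted composite quantile score. If $I(F)<\infty$, the Cauchy–Schwarz inequality gives $\varpi=\int\chi_0^2f/(\int\chi_0f')^2\ge1/I(F)$. The limiting covariance $\Sigma^{-1}/I(F)$ in (iii) is therefore at most that of Du et al. (2018), for any choice of their quantile levels. If $I(F)=\infty$, then (iii) gives $\hat\theta-\theta=o_p(n^{-1/2})$.

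### 2.3. Minimax rates

For a density $f$, let $H(t)=\int\{\sqrt{f(x-t)}-\sqrt{f(x)}\}^2dx$. We say that $F$ has *order* $2$ if $I(F)<\infty$. In that case $H(t)\le I(F)t^2/4$.

We say that $F$ has *order* $\alpha\in(0,2)$ if it has a density with $H(t)\le C|t|^\alpha$ and, at some point $x_0$,

$$f(x_0\pm x)=\{c_\pm+o(1)\}x^{\alpha-1}\qquad(x\downarrow0).$$

Here $c_++c_->0$, and $c_+\ne c_-$ if $\alpha=1$.

**Theorem 2.** *Let $F$ have order $\alpha\in(0,2]$, and let $n+n'\asymp n^\kappa$ with $\kappa\ge1$. Reading division by zero as $\infty$, put*

$$s_*=\min\Big\{s,\frac{2a+\kappa-1}{(2-\alpha\kappa)_+}\Big\},\qquad
R_\beta=n^{-\frac{2s_*-a}{1+\alpha s_*}},\qquad R_\theta=n^{-\frac{2s_*+1}{1+\alpha s_*}}.$$

*(i) Under C1–C3, the estimators in Theorem 1(i) and (ii) satisfy*

$$\|\hat\beta-\beta\|^2=O_p(R_\beta),\qquad|\hat\theta-\theta|^2+\|\hat C\|=O_p(R_\theta).$$

*(ii) If $C_0\ge105$, there is $c>0$ such that, for large $n$,*

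$$\inf_{\check\beta}\sup P(\|\check\beta-\beta\|^2\ge cR_\beta)\ge\frac15,\qquad
\inf_{\check\theta}\sup P(|\check\theta-\theta|^2\ge cR_\theta)\ge\frac13.$$

*The infima are over all estimators, which may depend on $F$. The suprema are over models satisfying C1–C3, and may be restricted to Gaussian $W$ with $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$.*

**Remark 3.** Saturation comes from the second term of $r_n(m)$. Even if $\beta=\phi_1$, the curves leave an uncertainty of order $m^{1/2-a}(n+n')^{-1/2}$, in prediction norm, about the part of $\beta$ beyond frequency $m$. This is negligible for regular errors, but can dominate when the responses are more informative. By (ii), neither a different estimator nor eigenvalue gaps can remove the effect.

### 2.4. Variable selection based on the studentized estimator

Let $\mathcal A=\{j:\theta_j\ne0\}$. With the estimator in Theorem 1(ii), select

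$$\hat{\mathcal A}=\{j:|\hat\theta_j|>\hat C_{jj}^{1/2}\log n\},$$

and refit using only these scalar covariates.

**Corollary 1.** *Under the assumptions of Theorem 2(i), suppose that $\min_{j\in\mathcal A}|\theta_j|/(R_\theta^{1/2}\log n)\to\infty$. Then $P(\hat{\mathcal A}=\mathcal A)\to1$, and the refitted estimators satisfy Theorems 1 and 2(i) for the true submodel.*

For $\alpha<2$, this covers coefficients polynomially smaller than $n^{-1/2}$.

## 3. Examples

Every density of bounded variation with a jump has order one, since $H(t)\le\|f(\cdot-t)-f\|_1\le C|t|$. Examples are the uniform, exponential and Pareto densities. Mixtures of a Cauchy and an exponential density are further examples, and they vanish nowhere, as Du et al. (2018) require. A gamma density with shape $\alpha<2$ has order $\alpha$.

**Table 1.** Minimax squared errors for $a=2$.

| Error density | $b$ | $n'$ | $R_\beta$ | $R_\theta$ |
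|---|---|---|---|---|
| Finite information | 3 | 0 | $n^{-5/8}$ | $n^{-1}$ |
| Order one | 3 | 0 | $n^{-10/9}$ | $n^{-16/9}$ |
| Finite information | 6 | $0$ or $n^2$ | $n^{-11/14}$ | $n^{-1}$ |
| Order one | $\ge7/2$ | 0 | $n^{-6/5}$ | $n^{-9/5}$ |
| Order one | 6 | $n^2$ | $n^{-22/15}$ | $n^{-28/15}$ |

The finite information rows are the rates of Du et al. (2018). The fourth row is saturated, and the fifth shows the gain from additional curves.

## 4. Conclusion

Under C1–C3, the rates of Du et al. (2018) are minimax for errors with finite Fisher information. For errors of order $\alpha<2$ they are replaced by the faster rates of Theorem 2, and normal inference for $\theta$ remains available. The exact rate and the variance $\Sigma^{-1}/I(F)$ are obtained with two different tunings. The construction is randomized and designed for asymptotic analysis. We make no claim about its performance in small samples, and we do not treat adaptation to $a$ and $b$.

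## Appendix. Proofs of theorems

Throughout, $n$ is large, $A_0\le A\le\log n$, and $q=4+4\iota$. The constants $c,C$ do not depend on $n$ or $A$. They depend on $F$ only where Lemmas 5 and 6 are used. Every block has at least $n/\log^6n$ observations.

An event is *likely* if it fails with probability $O(L^{-c})$, conditionally on the earlier blocks. An intersection of polylogarithmically many likely events is likely.

**Lemma 1.** *Let $\mathbb P$ average over $n_1$ independent copies of a random element of a Hilbert space.*

*(a) Suppose that $E\langle w,x\rangle^4\le C_0\|x\|^4$ and $E\|w\|^2\le d$. With probability at least $1-C\sqrt{d/n_1}$,*

$$\mathbb P\langle w,x\rangle^2\ge E\langle w,x\rangle^2-\|x\|^2/2\quad\text{for all }x.$$

*(b) Suppose that $E\langle\xi,x\rangle^2\le v\|x\|^2$, $E\|\xi\|^2\le dv$ and $E\|\xi\|^{2+2\iota}\le(dv)^{1+\iota}R^\iota$. Then*

$$P(\|\mathbb P\xi-E\xi\|^2>3dv/n_1)\le2/d+C(R/n_1)^\iota.$$

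*Proof.* (a) We use truncation, in the spirit of Koltchinskii and Mendelson (2015). The function $\varphi(t)=\min(t^2,C_0)$ is Lipschitz, and $0\le t^2-\varphi(t)\le t^4/(4C_0)$. Symmetrization and contraction give

$$E\sup_{\|x\|=1}|(\mathbb P-E)\varphi(\langle w,x\rangle)|\le C\sqrt{d/n_1}.$$

Apply Markov's inequality at level $1/4$.

(b) Center the $\xi_i$ and expand $\|\sum\xi_i\|^2$. The off-diagonal sum has second moment at most $2n_1^2dv^2$, so it exceeds $n_1dv$ with probability at most $2/d$. The diagonal sum exceeds $2n_1dv$ with probability at most $C(R/n_1)^\iota$. This follows from the von Bahr–Esseen inequality $E|\sum U_i|^{1+\iota}\le2\sum E|U_i|^{1+\iota}$ for independent centered $U_i$. ∎

For $w=(K+\mu)^{-1/2}X$, C1 gives $E\|w\|^2\le C\mu^{-1/a}$. Thus an empirical covariance operator $\hat K$ based on $n_1$ curves satisfies

$$\hat K+\mu\succeq(K+\mu)/2\tag{A.1}$$

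with probability at least $1-C(\mu^{-1/a}/n_1)^{1/2}$.

The density $k$ has Fourier transform $(1-|t|)_+^2$. Its formula gives $k(x)\asymp(1+x^2)^{-1}$ and $|k'|\le Ck$. Consequently $|\dot\nu_G|\le C\nu_G$ and $J(h)\le C$. For a step function $\chi$ with at most $L$ pieces, write

$$M(t)=E\chi(\varepsilon+t+h\zeta),\qquad V(t)=E\chi^2(\varepsilon+t+h\zeta),\qquad J=J(h),\qquad\sigma=h/\sqrt J.$$

In particular $h\le C\sigma$.

**Lemma 2.** *For all $t$ and $x$,*

$$|V(t)-V(0)|\le CV(0)\Big(\frac{|t|}h+\frac{t^2}{h^2}\Big),\qquad|M'(t)|\le\frac{\sqrt{V(t)}}\sigma,\qquad|M'(t+x)-M'(t)|\le C\frac{\sqrt{V(t)}}\sigma\frac{|x|}h.$$

*Proof.* Rescale to $h=1$. The first bound follows from $|k(y-t)-k(y)|\le C(|t|+t^2)k(y)$. The class of step functions is translation invariant, so for the other two bounds we may take $t=0$. The second is then the Cauchy–Schwarz inequality and the definition of $J$.

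These two bounds give $|M'(x)|\le C\sqrt{V(0)}(1+|x|)/\sigma$. Choose an even Schwartz function $\omega$ whose Fourier transform is one on $[-1,1]$. Since $k=k*\omega$, we have $M''=M'*\omega'$, so $M''$ obeys the same bound as $M'$. Integrate $M''$ if $|x|\le1$, and use the bound on $M'$ otherwise. ∎

**Lemma 3.** *Let the residuals in a block be independent copies of $\varepsilon+\Delta$, where $\Delta$ is independent of $\varepsilon$ and $E\Delta^2\le h^2/A^2$. The following implication is likely: if $\max(J,\hat J)\ge L^3/n$, then the quantities in (2) satisfy*

$$|\hat J/J-1|+|M'(0)-1|+|V(0)/\sigma^2-1|\le C/A,\qquad\|\chi\|_\infty\le C\sigma J^{-1/2}.\tag{A.2}$$

*Proof.* Take $h=1$. Let $n_1$ be the block size, $\tau=(\log n)/n_1$ and $\delta=L/n$, so that $\tau\le\delta/A^2$. Let $G_0$ and $G$ be the true and empirical laws of the residuals.

The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1) gives, with probability at least $1-1/n$,

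$$|G(B)-G_0(B)|\le C\{\sqrt{\tau G_0(B)}+\tau\}\quad\text{for all intervals }B.$$

Integrating over translates of $B$ against $k$ and $|k'|$ yields

$$|\nu_G-\nu_{G_0}|+|\dot\nu_G-\dot\nu_{G_0}|\le C\sqrt{\tau(\nu_{G_0}+\delta)}.$$

Lemma 2, applied to $1_B$, gives $\nu_{G_0}=\nu_F\{1+O(1/A)\}$. It also gives $|EM'(\Delta)-M'(0)|\le C\sqrt{JV(0)}/A$ for every step function on a given partition. By duality, $\sum_B(\dot\nu_{G_0}-\dot\nu_F)^2/\nu_F\le CJ/A^2$. Hence, uniformly over partitions,

$$\nu_G+\delta=(\nu_F+\delta)\{1+O(1/A)\},\qquad\sum_B\frac{(\dot\nu_G-\dot\nu_F)^2}{\nu_F+\delta}\le C\Big(\frac J{A^2}+L\delta\Big).\tag{A.3}$$

Since $|\dot\nu_F|\le C\nu_F$, adding $\delta$ to the denominators in the definition of $J$ changes each sum by at most $CL\delta$. The triangle inequality now gives

$$|\sqrt{\hat J}-\sqrt J|\le C\sqrt J/A+CL/\sqrt n.$$

If $\max(J,\hat J)\ge L^3/n$, it follows that $\hat J/J=1+O(1/A)$ and $L\delta\le J/A^2$.

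The values $c_B$ of $\chi$ satisfy $\sum c_B\dot\nu_G(B)=1$ and $\sum c_B^2\{\nu_G(B)+\delta\}=1/\hat J$. By (A.3) and the Cauchy–Schwarz inequality, $M'(0)=1+O(1/A)$ and $V(0)\le(1+C/A)/J$. Lemma 2 gives $V(0)\ge M'(0)^2/J$. Finally, $|c_B|\le C/\hat J$. ∎

**Lemma 4.** *For either set of curves in Step 1, with empirical eigenvalues $\hat\lambda_j$, it is likely that for all $m\in\mathcal M$,*

$$\hat\lambda_m\ge cm^{-a},\qquad\|\beta-\hat P_m\beta\|^2\le Cm^ar_N(m)^2,\qquad\|\beta-\hat P_m\beta\|_K\le Cr_N(m).$$

*Proof.* Fix $m$, and let $n_0\asymp N+n'$ be the number of curves. With $\mu=\lambda_m/2$, (A.1) is likely and gives $\hat\lambda_m\ge\lambda_m/4$. By Ky Fan's principle, C3 and Chebyshev's inequality, it is also likely that

$$\frac m2\hat\lambda_m\le\mathbb P\sum_{j>m/2}\langle X,\phi_j\rangle^2\le2\sum_{j>m/2}\lambda_j.$$

Thus $\hat\lambda_m\le\mu'$ for a deterministic $\mu'\asymp m^{-a}$. For $Q=\mathrm{Id}-\hat P_m$, (A.1) implies

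$$\|(K+\mu)^{1/2}Q\|^2\le2(\mu'+\mu)\le Cm^{-a}.\tag{A.4}$$

Let $\beta'$ be the part of $\beta$ on the eigenvalues $\lambda_j\ge2\mu'$. Then $\|\beta-\beta'\|^2\le Cm^{1-2b}$. For $v$ in the corresponding finite-dimensional eigenspace,

$$Qv=\hat KQK^{-1}v-Q(\hat K-K)K^{-1}v.$$

Iterating this identity and using $\|\hat KQ\|\le\mu'$ gives

$$\|Q\beta'\|\le\sum_{l=0}^{T-1}(\mu')^l\|Q(\hat K-K)v_l\|+2^{-T}\|\beta'\|,\qquad v_l=K^{-l-1}\beta'.$$

By C3 and Minkowski's inequality, $E\|(K+\mu)^{-1/2}X\|^q\le Cm^{q/2}$. Hence Lemma 1(b) applies to $\xi=(K+\mu)^{-1/2}X\langle X,v_l\rangle$, with $d=m$, $v=C\|v_l\|_K^2$ and $R=1$. Together with (A.4), it shows that

$$\|Q(\hat K-K)v_l\|^2\le Cm^{1-a}n_0^{-1}\|v_l\|_K^2\qquad(l<T)$$

is likely. Also $(\mu')^l\|v_l\|_K\le2^{-l}\|K^{-1/2}\beta'\|$, and

$$\|K^{-1/2}\beta'\|^2\le C\sum_{j\le Cm}j^{a-2b}\le C(1+m^{a-2b+1}\log m).$$

Since $m\log m\le n_0$, we obtain $\|Q\beta\|^2\le C(m^{1-2b}+m^{1-a}/n_0)$. This is the second assertion. The third follows from it and (A.4). ∎

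**Lemma 5.** *(a) If $h_n\to0$, then $J(h_n)/h_n^2\to I(F)$. If $F$ has a density, then also $J(h_n)\to0$.*

*(b) For large $n$ and all $h>0$, $J(h)\ge c\min(h,1)^2$. If $F$ has order $\alpha$, then $J(h)\ge c\min(h,1)^\alpha$.*

*Proof.* (a) Let $f_h$ be the density of $\varepsilon+h\zeta$. The Cauchy–Schwarz inequality and convexity of Fisher information give $J(h)/h^2\le\int f_h'^2/f_h\le I(F)$. If $F$ has a density $f$, then $h|f_h'|\le Cf_h$ and $\int k'=0$ give

$$J(h)\le Ch\|f_h'\|_1\le C\int|k'(x)|\,\|f(\cdot-hx)-f\|_1dx\to0.$$

For the lower limit we use the identity

$$I(F)=\sup_\varphi\{E\varphi'(\varepsilon)\}^2/E\varphi^2(\varepsilon),$$

where $\varphi$ ranges over compactly supported $C^1$ functions with positive denominator (Huber, 1981, Section 4.4). Fix such a $\varphi$, supported in $[-R,R]$, and set $\ell=4R/L$. The step functions

$$\chi_x(y)=\varphi(x+\ell\lfloor(y-x)/\ell\rfloor),\qquad0\le x\le\ell,$$

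have at most $L$ pieces and converge uniformly to $\varphi$. Their values of $V(0)$ therefore converge uniformly to $E\varphi^2(\varepsilon)$. Their average over $x$ is $\ell^{-1}\int_{y-\ell}^y\varphi$, so the average of their values of $M'(0)$ converges to $E\varphi'(\varepsilon)$. The bound $M'(0)^2\le V(0)J/h^2$ completes the proof of (a).

(b) By (a), there is $h_1>0$ such that $J(h)\ge ch^2$ for $h\le h_1$ and large $n$. Choose $x$ with $P(|\varepsilon-x|\le h_1)>0$. For $h\ge h_1$, a single cut at $x$ gives $J(h)\ge\{Ek((x-\varepsilon)/h)\}^2\ge c$.

Now let $F$ have order $\alpha<2$. Mass outside a fixed neighborhood of $x_0$ contributes $O(h)$ to $f_h(x_0+hy)$. Dominated convergence therefore gives, locally uniformly in $y$,

$$h^{1-\alpha}f_h(x_0+hy)\to\Phi(y)=\int k(y-x)\,c_{\operatorname{sign}x}|x|^{\alpha-1}dx.$$

The function $\Phi$ is not constant. It is positive and vanishes at infinity if $\alpha<1$, has distinct limits at $\pm\infty$ if $\alpha=1$, and is unbounded if $\alpha>1$. Choose $y_1<y_2$ with $\Phi(y_1)\ne\Phi(y_2)$. For small $h$, the interval $B=x_0+h(y_1,y_2]$ has $|\dot\nu_F(B)|\ge ch^\alpha$ and $\nu_F(B)\le Ch^\alpha$. Thus $J(h)\ge ch^\alpha$. ∎

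**Proof of Theorem 1.** Lemma 5(b) and $r_n(m)\ge m^{-s}$ give $m_n\ge cn^{1/(a+2b)}$. The two displayed consequences follow because $m^ar_n(m)^2$ and $r_n(m)^2/m$ are decreasing.

*Step 1. The invariant.* We show that, on a likely event,

$$\|\tilde u-u\|_W\le h/A\tag{A.5}$$

throughout the pilot procedure. This holds initially, and only accepted stages need attention.

Condition on the past and on the first block of an accepted stage. By Lemma 3 we may assume (A.2), so that $n_tJ\ge A^4m/2$. Let $\mathcal S=\mathbb R^p\times\operatorname{range}\hat P_m$, of dimension $d=m+p$. Let $u_{\mathcal S}$ be the $\|\cdot\|_W$-projection of $u$ onto $\mathcal S$. Lemma 4 gives $\|u-u_{\mathcal S}\|_W\le Ch/A^2$.

Let $w\in\mathbb R^d$ collect the variables $\langle W,v_l\rangle$ for a $\|\cdot\|_W$-orthonormal basis $(v_l)$ of $\mathcal S$. Then $Ew=0$, $Eww^\top=\mathrm{Id}$ and $E|w|^q\le Cd^{q/2}$. With $\Delta=\langle W,u-\tilde u\rangle$, the response in the least squares step is $\langle W,u_{\mathcal S}\rangle+U$, where

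$$U=\chi(\varepsilon+\Delta+h\zeta)-\Delta+\langle W,u-u_{\mathcal S}\rangle.$$

By Lemma 1(a), it is likely that the new iterate $u^+$ satisfies $\|u^+-u_{\mathcal S}\|_W\le2|\mathbb P(wU)|$.

Lemma 2 and (A.2) give $|M(t)-M(0)-t|\le C(|t|/A+t^2/h)$. Orthogonality, Bessel's inequality and C3 then yield

$$|E(wU)|=|E[w\{M(\Delta)-M(0)-\Delta\}]|\le Ch/A^2.$$

Next use $V(t)\le C\sigma^2(1+t^2/h^2)$ and $|\chi|^{2+2\iota}\le C(\sigma^2/J)^\iota\chi^2$. With C3 and the Cauchy–Schwarz inequality, these give

$$E(x^\top wU)^2\le C\sigma^2|x|^2,\qquad E|wU|^{2+2\iota}\le C(d\sigma^2)^{1+\iota}J^{-\iota}.$$

Both $d$ and $n_tJ$ are at least $L^3/2$. By Lemma 1(b), it is likely that

$$|\mathbb P(wU)-E(wU)|\le C\sigma\sqrt{d/n_t}\le Ch/A^2.$$

Hence $\|u^+-u\|_W\le Ch/A^2\le h/(2A)$ if $A_0$ is large. This proves (A.5).

*Step 2. The final bandwidth.* Let $h_t$ be the bandwidth at the start of stage $t$, and let $h_0=\hat h/2$ be the final one. Put

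$$\bar s=\max(s,a),\qquad\Lambda=A^2(n/N)^{1/2}(64A^4n/N)^{\bar s},\qquad m'=\frac{m_nN}{32nA^4t^2}.$$

Then $2L^3\le m'\le n/L$ and $A^2r_N(m'/2)\le\Lambda t^{2\bar s}\rho_n$.

Suppose that $h_t\ge\Lambda t^{2\bar s}\rho_n$. Then the dimension $m$ of the stage exists and is at most $m'$. Also $J(h_t)\ge m_n/n$, so Lemma 3 gives $n_t\hat J\ge A^4m'$. The stage is therefore accepted. It follows that in all cases $h_{t-1}\le\max(h_t/2,\Lambda t^{2\bar s}\rho_n)$, and so

$$h_0\le\max\Big\{2^{-T}L,\ \Lambda\rho_n\max_t2^{1-t}t^{2\bar s}\Big\}\le C\Lambda\rho_n.$$

In particular some stage is accepted, and $\hat h\to0$. Since $r_n(\hat m)\le\hat h$ and $m^{1/2}r_n(m)$ is decreasing, $\hat m\ge cm_n/\Lambda^2$. At $h=\hat h$ we thus have

$$nJ\ge L^3/2,\qquad\sigma^2/n\le2\hat h^2/\hat m\le C\Lambda^4\rho_n^2/m_n.\tag{A.6}$$

By C2, $\|(\vartheta,v)\|_W^2=\vartheta^\top\Sigma\vartheta+\|v+\vartheta^\top g\|_K^2$. Hence (A.5) implies, for a constant $C_1$,

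$$|\tilde\theta-\theta|+\|\tilde\beta-\beta\|_K\le C_1\hat h/A.\tag{A.7}$$

*Step 3. The slope.* In (i), $\Lambda$ is bounded. Since $\hat m/2\in\mathcal M$, the minimality of $\hat m$ gives $\hat h=O\{r_n(\hat m)\}$. The second empirical covariance operator $\hat K'$ is independent of $(\hat m,\tilde\beta)$. With $v=\tilde\beta-\beta$, Lemma 4, Markov's inequality and (A.7) give

$$\|\hat\beta-\beta\|^2\le\frac{\langle\hat K'v,v\rangle}{\hat\lambda'_{\hat m}}+\|\beta-\hat P'_{\hat m}\beta\|^2=O_p\{\hat m^ar_n(\hat m)^2\}=O_p(m_n^a\rho_n^2).$$

*Step 4. The effect of estimating $g$.* From now on, condition on the pilot and write $h=\hat h$. Put

$$\Delta_0=\langle X,\beta-\tilde\beta\rangle,\qquad y=E[X\{M(\Delta_0)-M(0)\}].$$

Lemma 2, (A.2) and (A.7) give $|\langle y,v\rangle|\le C(h/A)\|v\|_K$ for all $v$. Since $E(\eta\mid X)=0$ and $EX=0$,

$$b_n:=E\{\hat\eta M(\Delta_0)\mid\hat g\}=\langle g-\hat g,y\rangle.$$

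Let $\hat K$ now denote the covariance operator of the block used for $\hat g$. Put $\mu=1/N$ and $R=(\hat K+\mu)^{-1}$. In each coordinate,

$$g-\hat g=\mu Rg-R\,\mathbb P(X\eta).$$

The event (A.1) has probability tending to one, and on it $\|\mu Rg\|_K^2\le2\mu\|g\|^2$. On the same event, conditionally on the curves of the block, C2 gives

$$E\|R\,\mathbb P(X\eta)\|_K^2\le\frac CN\operatorname{tr}\{(K+\mu)^{-1}\hat K\}=O_p(N^{1/a-1}),$$

$$E\langle y,R\,\mathbb P(X\eta)\rangle^2\le\frac CN\langle y,(K+\mu)^{-1}y\rangle\le\frac{Ch^2}{A^2N}.$$

Therefore $\|\hat g-g\|_K=o_p(1)$ and

$$\sqrt n\,|b_n|/\sigma=O_p(A^{-1}\sqrt{Jn/N})=o_p(1).\tag{A.8}$$

The last equality holds in (ii) because $J\to0$ by Lemma 5(a), and in (iii) because $J\le C$.

*Step 5. The Newton steps.* Condition also on $\hat g$. Consider a step starting from $\vartheta$, with $\delta=\theta-\vartheta$ and $|\delta|\le C_1h/A$. Put $\Delta=\Delta_0+Z^\top\delta$ and

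$$S=E\{\hat\eta M(\Delta)\},\qquad D=E\{\hat\eta Z^\top M'(\Delta)\},\qquad\Omega=E\{\hat\eta\hat\eta^\top V(\Delta)\}.$$

The variables $\hat\eta$, $Z$ and $\Delta$ are linear in $W$, so C3 applies to them. Lemma 2 and (A.2) give

$$\|D-\Sigma\|+\|\Omega/\sigma^2-\Sigma\|\le C/A+C\|\hat g-g\|_K.\tag{A.9}$$

They also give

$$|M(\Delta)-M(\Delta_0)-M'(\Delta)Z^\top\delta|\le C(1+|\Delta|/h)(Z^\top\delta)^2/h.$$

Hence $S=b_n+D\delta+O(|\delta|^2/h)$, and (3) becomes

$$\vartheta^+-\theta=\hat D^{-1}\{\hat S-S+b_n+(D-\hat D)\delta+O(|\delta|^2/h)\}.\tag{A.10}$$

Let $n_1$ be the block size. The truncation in $\hat D$ causes a bias of at most $CE\{|\hat\eta||Z|^2(1+|\Delta|/h)\}/L\le C/L$. Since $|k'|\le Ck$, we have $E\psi'(\varepsilon+t)^2\le CV(t)/h^2$. Each entry of $\hat D$ thus has variance at most $CL^2/(n_1J)$. By (A.6), $\|\hat D-D\|\le L^{-1/4}$ is likely. Moreover $E|\hat S-S|^2\le C\sigma^2/n_1$, so $|\hat S-S|\le T\sigma/\sqrt{n_1}$ except with probability $C/T^2$.

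For large $A_0$, it follows that with probability tending to one all $T$ preliminary steps satisfy

$$|\vartheta^+-\theta|\le|\delta|/2+C\sigma n^{-1/2}\log^5n.$$

Because $\sigma n^{-1/2}\le ChL^{-3/2}$, the bound $|\delta|\le C_1h/A$ is preserved. The last step therefore starts from $|\delta|\le C\sigma n^{-1/2}\log^5n$. By (A.8) and (A.10),

$$\hat\theta-\theta=\hat D^{-1}(\hat S-S)+o_p(\sigma/\sqrt n).$$

In this last step $|S|=o_p(\sigma)$. As in Step 1,

$$n_*^{-\iota}E|\hat\eta\chi(\varepsilon+\Delta+h\zeta)/\sigma|^{2+2\iota}\le C(nJ)^{-\iota}\to0.$$

Lyapunov's theorem, applied conditionally, gives $\sqrt{n_*}\,\Omega^{-1/2}(\hat S-S)\to N(0,\mathrm{Id})$. The von Bahr–Esseen inequality gives $\hat\Omega-\Omega=o_p(\sigma^2)$. By (A.9), the matrices $D$ and $\Omega/\sigma^2$ and their inverses are bounded. Hence

$$\hat C^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\mathrm{Id}),\qquad\|\hat C\|=O_p(\sigma^2/n).$$

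With (A.6), this proves (ii).

In (iii), $A\to\infty$, $n_*/n\to1$, and $\Lambda$ is bounded by a power of $\log n$. By (A.2) and (A.9), $\hat I\sigma^2\to1$, $D-\Sigma\to0$ and $\Omega/\sigma^2-\Sigma\to0$ in probability. Lemma 5(a) and (A.6) give the remaining assertions. ∎

Two translates of an irregular density may have infinite Kullback–Leibler divergence. For the lower bounds we therefore compare each translate with a smoothed density.

**Lemma 6.** *Suppose that $H(t)\le C|t|^\alpha$ with $0<\alpha\le2$. Let $w_\ell(x)=e^{-|x|/\ell}/(2\ell)$ and $f^t=f(\cdot-t)$. Then*

$$\mathrm{KL}(f^t\,\|\,f*w_\ell)\le C\ell^\alpha(1+|t|/\ell)^3.$$

*Proof.* Put $f^*=f*w_\ell$ and $y_0=4e^{|t|/\ell}$. The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives

$$\mathrm{KL}(f^t\|f^*)\le C(1+\log y_0)\int(\sqrt{f^t}-\sqrt{f^*})^2+C\sum_{j\ge0}\int f^t\,1(f^t>2^jy_0f^*).$$

By convexity, the first integral is at most $\int H(t-x)w_\ell(x)dx\le C(|t|+\ell)^\alpha$.

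Let $p_j=f^t*w_{2^{-j}\ell}$. Then $p_j\le2^je^{|t|/\ell}f^*$, so $f^t>4p_j$ on the $j$th set in the sum. The $j$th integral is therefore at most

$$4\int(\sqrt{f^t}-\sqrt{p_j})^2\le C(2^{-j}\ell)^\alpha.$$

Summing over $j$ proves the lemma. ∎

**Proof of Theorem 2.** Let $m=\lceil n^{1/(1+\alpha s_*)}\rceil$. The two terms of $r_n(m)$ have orders $m^{-s}$ and $m^{-\{2a-1+\kappa(1+\alpha s_*)\}/2}$. By the definition of $s_*$, the larger has order $m^{-s_*}$. Lemma 5(b) therefore gives $m_n\ge cm$, and (i) follows from Theorem 1. We prove (ii) in three steps.

*Step 1. The models.* Fix an orthonormal basis $(e_j)$ and independent standard normal variables $(G_j)$. Let $\mathcal J=\{m+1,\dots,2m\}$, and let $(\omega_j)_{j\in\mathcal J}$ be independent uniform signs. For constants $z$ and $\tau_j$, put $x_j=G_j+z\omega_jG_1$ if $j\in\mathcal J$, and $x_j=G_j$ otherwise. Define

$$X=\sum_{j\ge1}j^{-a/2}x_je_j,\qquad\beta=e_1+\sum_{j\in\mathcal J}\tau_jj^{a/2}\omega_je_j.$$

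For now take $\theta=0$ and an independent $Z\sim N(0,\mathrm{Id})$. Then

$$Y=x_1+\Delta+\varepsilon,\qquad\Delta=\sum_{j\in\mathcal J}\tau_j\omega_jx_j.$$

Conditions C2 and C3 hold, since $E|G_1|^q\le105$. Let $c_1>0$ be small.

If the first term of $r_n(m)$ is the larger, take $z=0$ and $\tau_j=c_1m^{-s-1/2}$. Then C1 and the gap condition hold directly.

Otherwise take $z=c_1(n+n')^{-1/2}$. The covariance operator is $K_0+w\otimes w$, where

$$K_0=\sum_{j\ge2}j^{-a}e_j\otimes e_j,\qquad w=e_1+z\sum_{j\in\mathcal J}j^{-a/2}\omega_je_j.$$

Its eigenvalues on the span of $e_1$ and $(e_j)_{j\in\mathcal J}$ solve

$$\Psi(x):=\frac1x+z^2\sum_{j\in\mathcal J}\frac{j^{-a}}{x-j^{-a}}=1.$$

There is a root $\lambda^*\in(1,2)$, and it does not depend on $\omega$. For $j\in\mathcal J$, consider the midpoint of $(j+1)^{-a}$ and $j^{-a}$. The second term of $\Psi$ is $O(z^2m\log m)=o(1)$ there, so $\Psi>1$. As $x\uparrow j^{-a}$, we have $\Psi(x)\to-\infty$. Hence there is a root between each such midpoint and $j^{-a}$. This accounts for all $m+1$ roots, and verifies the eigenvalue bounds and the gap condition.

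In this second case choose

$$\tau_j=\lambda^*zj^{-a}/(\lambda^*-j^{-a}).$$

Then $\beta=\lambda^*(\lambda^*-K_0)^{-1}w$ is a leading eigenvector with norm at most two, so C1 holds.

In both cases $\tau_j\asymp c_1m^{-s_*-1/2}$ uniformly over $\mathcal J$.

*Step 2. The slope.* Let $\mathcal D$ denote all the data, and let $\mathrm{MI}$ denote mutual information. Put $\ell=\sqrt m\max_j\tau_j$. Given $\omega$, the variable $\Delta$ is centered normal with variance at most $2\ell^2$.

Use the reference law under which the $x_j$ are independent standard normal and $Y-x_1$ is independent of the covariates, with density $f*w_\ell$. Independence of the signs, the chain rule and Lemma 6 give

$$\sum_{j\in\mathcal J}\mathrm{MI}(\omega_j;\mathcal D)\le\mathrm{MI}(\omega;\mathcal D)\le\tfrac12(n+n')mz^2+Cn\ell^\alpha\le Cc_1^\alpha m\le\frac m{20}\tag{A.11}$$

for small $c_1$. By Fano's inequality and concavity of the binary entropy, any estimator of $\omega$ makes at least $m/3$ sign errors in expectation. It therefore makes at least $m/6$ errors with probability at least $1/5$.

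Apply this to the signs of $\langle\check\beta,e_j\rangle$. An error at $j$ contributes at least $\tau_j^2j^a$ to $\|\check\beta-\beta\|^2$. Thus, with probability at least $1/5$,

$$\|\check\beta-\beta\|^2\ge cm^{a-2s_*}\asymp R_\beta.$$

*Step 3. The scalar coefficients.* By (A.11), some $j_0\in\mathcal J$ has $\mathrm{MI}(\omega_{j_0};\mathcal D)\le1/20$. Introduce a further independent sign $\omega_0$ and a standard normal variable $G_0$. Modify the model by setting

$$Z_1=G_0+z\omega_0G_1,\qquad\theta_1=\tau_{j_0}\omega_0.$$

Conditions C1–C3 still hold, with $g_1=z\omega_0e_1$ and $\Sigma=\mathrm{Id}$. Reveal $Z$ for the additional curves as well, and call the resulting data $\mathcal D'$.

The joint law of the signs and the data is invariant under exchanging $(\omega_0,Z_1)$ with $(\omega_{j_0},x_{j_0})$. Given $\omega_0$, the data $\mathcal D'$ are equivalent to $\mathcal D$ together with independent noise. Therefore

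$$\mathrm{MI}(\omega_0;\mathcal D')=\mathrm{MI}(\omega_{j_0};\mathcal D')\le\mathrm{MI}(\omega_{j_0};\mathcal D'\mid\omega_0)=\mathrm{MI}(\omega_{j_0};\mathcal D)\le\frac1{20}.$$

By Fano's inequality, $\check\theta_1$ has the wrong sign with probability at least $1/3$. On that event $|\check\theta-\theta|^2\ge\tau_{j_0}^2\asymp R_\theta$. ∎

**Proof of Corollary 1.** By Theorems 1(ii) and 2(i),

$$\hat C_{jj}^{-1/2}|\hat\theta_j-\theta_j|\le|\hat C^{-1/2}(\hat\theta-\theta)|=O_p(1),\qquad\hat C_{jj}=O_p(R_\theta).$$

Hence $P(\hat{\mathcal A}=\mathcal A)\to1$. On this event the refitted estimators equal those computed in the true submodel, which also satisfies C1–C3. ∎
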